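# Ellipse Fitting with Center on a Line: A Sharp Bound of Four Strict Local Minima and a Convex Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract** Waibel, Matthes and Gröll reduced the algebraic least squares fit of an ellipse with center on a given line to a nonconvex search in one variable, and stated that this search has at most two local minimizers. We show that the correct number is four. For any $N\ge4$ data points there are at most four strict local minimizers, and for every $N\ge 4$ an open set of data attains this bound. An explicit example with four points can be checked by hand. We also show that the optimal cost is, for all data, the value of a semidefinite program in two variables. If the points do not lie on a common conic, the optimal ellipse is obtained by minimizing a convex function of one variable.

**Keywords** Ellipse fitting · Local minima · Invariants of quartics · Hidden convexity

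## 1 Introduction

When a camera observes a point on a rotating body, the point traces an ellipse in the image. Often only a short, noisy arc is visible. It then helps to require that the center of the fitted ellipse lies on a known line, such as the image of the rotation axis. Waibel, Matthes and Gröll [15] introduced the resulting problem.

**Task:** Given $N\ge4$ points and a line in the plane, find among the ellipses centered on this line one with the smallest sum of squared algebraic errors, using the normalization of Fitzgibbon et al. [4].

The method of [15] eliminates all unknowns except the position $\gamma$ of the center on the line. The remaining cost $Q(\gamma)$ is not convex, so a local search is combined with a tunneling step that escapes from non-global minima. The analysis ends with the statement that $Q$ has at most two local minimizers [15, Theorem 3]. One tunneling step would then always suffice.

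That statement is false. We replace it with a sharp one and strengthen the reduction.

- For any $N\ge4$ points, $Q$ has at most four strict local minimizers. Under a rank condition on the data, all local minimizers are strict (Theorem 1).
- For every $N\ge4$, there is a nonempty open set of data that satisfy the assumptions of [15] and have exactly four local minimizers (Theorem 2).
- The optimal cost is the value of a convex problem. For data not contained in a conic, a one-dimensional *convex* search gives the optimal ellipse without any tunneling (Theorem 3).
- Under the rank condition, the costs of all local minimizers are roots of one explicit nonzero polynomial of degree at most eleven (Theorem 4). This also solves the problem for a line segment.

### 1.1 Related Work

The direct ellipse fit is due to Fitzgibbon et al. [4], and its reduction to a $3\times3$ eigenvalue problem to Halíř and Flusser [6]. The closest earlier work is [15]. From it we take the reduced cost, its description as a generalized eigenvalue, and the observation that local minimizers are multiple roots of a quartic. We prove these facts again, because the assumptions of [15] need an addition (Sect. 2.2). We know of no later correction of the count in [15].

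Local minimizers have been counted for related quadratic problems. Martínez [7] showed that the trust-region subproblem has at most one non-global local minimizer. Wang et al. [16] gave a dimension-dependent bound for one general quadratic constraint, under regularity assumptions, and an example with two non-global local minimizers. Our task has two homogeneous quadratic constraints. Song et al. [12] showed that problems with two such constraints can have infinitely many non-global local minimizers.

Our upper bound counts sign changes of a classical invariant of quartics [1]. This idea was suggested by the way folds of real trigonal curves are recorded in [2]. The convex reformulation applies established tools: Finsler's lemma in the form given by Moré [8], the hidden convexity of problems with two homogeneous constraints [10], and the reduction of such problems to eigenvalue optimization [5,13]. The new point in that part is that the present task has this form.

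### 1.2 Paper Outline

Section 2 sets up the cost function, determines the maximal number of local minima and derives the convex problem. Section 3 describes the resulting algorithms, including the line segment case. Section 4 verifies an explicit example and locates the error in the earlier count.

### 1.3 Notation

Matrices and vectors are printed in bold. The data points are $\mathbf p_i=(x_i,y_i)$, and repeated points are allowed unless we say otherwise. The coordinates are collected in $\mathbf x,\mathbf y\in\mathbb R^N$, and $\mathbf x^2,\mathbf{xy},\mathbf y^2$ are entrywise products. The vector of ones is $\mathbf 1$, and $\mathbf Z=\mathbf I_N-\frac1N\mathbf 1\mathbf 1^T$ is the centering matrix. We write $\succ0$ and $\succeq0$ for positive definiteness and semidefiniteness. The extreme eigenvalues of $\mathbf U\mathbf z=\lambda\mathbf V\mathbf z$ are $\lambda_{\max}(\mathbf U,\mathbf V)$ and $\lambda_{\min}(\mathbf U,\mathbf V)$.

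## 2 Problem Formulation

### 2.1 Establishing the Cost Function

After a rigid motion, the given line is the $x$-axis. An ellipse with center $(\gamma,0)$ is the zero set of

$$f(x,y)=a(x-\gamma)^2+b(x-\gamma)y+cy^2+g,\qquad \mathbf A=\begin{bmatrix}a&b/2\\ b/2&c\end{bmatrix}\succ0. \tag{1}$$

Its cost is

$$E(f)=\frac{\sum_{i=1}^N f(\mathbf p_i)^2}{4ac-b^2}. \tag{2}$$

This is the sum of squared errors after scaling $f$ so that $4ac-b^2=1$. Let $Q(\gamma)$ be the infimum of $E(f)$ over $\mathbf A\succ0$ and $g\in\mathbb R$. Put $\boldsymbol\theta=(a,b,c)^T$ and

$$\mathbf D(\gamma)=\mathbf Z\,[\,\mathbf x^2-2\gamma\mathbf x,\ \ \mathbf{xy}-\gamma\mathbf y,\ \ \mathbf y^2\,],\qquad \mathbf M(\gamma)=\mathbf D(\gamma)^T\mathbf D(\gamma),\qquad \mathbf B=\begin{bmatrix}0&0&2\\0&-1&0\\2&0&0\end{bmatrix}.$$

Minimizing over $g$ centers the residuals. Hence

$$Q(\gamma)=\inf\{\|\mathbf D(\gamma)\boldsymbol\theta\|^2:\ \boldsymbol\theta^T\mathbf B\boldsymbol\theta=1,\ a>0\}. \tag{3}$$

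This is the function $Q_5$ of [15]. The optimal $g$ is negative unless all points coincide with the center, so the fitted ellipses are real.

### 2.2 Conditions on the Data

We use two conditions, each only where it is stated.

- **(D1)** The points are not contained in a line or in a pair of parallel lines.
- **(D2)** The vectors $\mathbf 1,\mathbf x,\mathbf y,\mathbf y^2$ are linearly independent.

Both are open conditions, and for $N\ge4$ they hold on a dense set of data.

Condition (D1) is the data condition of [15]. It ensures that the infimum in (3) is attained. Indeed, an unbounded minimizing sequence $\mathbf A_k$ would have a subsequence with $\mathbf A_k/\|\mathbf A_k\|\to\mathbf n\mathbf n^T\neq\mathbf 0$. Then $(n_1(x_i-\gamma)+n_2y_i)^2$ would be independent of $i$, contrary to (D1).

Given (D1), condition (D2) excludes points on a parabola whose axis is parallel to the given line. This exclusion is missing in [15], and it is needed for coercivity. For example, the five points $(k^2,k)$ with $k=-2,\dots,2$ satisfy (D1). For $\gamma>0$, the ellipse $x^2/(2\gamma)-x+y^2=0$ has center $(\gamma,0)$ and cost $257/(4\gamma)$. Thus $Q(\gamma)\to0$ as $\gamma\to\infty$.

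### 2.3 Characterization of the Cost Function

Any ellipse gives an upper bound for $Q$ at its center. The first lemma supplies lower bounds. Put $\mathbf v_i=(x_i-\gamma,y_i)^T$ and

$$\mathbf S(\boldsymbol\varphi,\gamma)=\sum_{i=1}^N\varphi_i\mathbf v_i\mathbf v_i^T,\qquad \Phi=\{\boldsymbol\varphi\in\mathbb R^N:\ \mathbf 1^T\boldsymbol\varphi=0,\ \|\boldsymbol\varphi\|\le1\}.$$

**Lemma 1** *For arbitrary data,*

$$Q(\gamma)=\max_{\boldsymbol\varphi\in\Phi}\det\mathbf S(\boldsymbol\varphi,\gamma). \tag{4}$$

*In particular, $Q$ is jointly continuous in $\gamma$ and the data.*

*Proof* By scaling, the infimum in (3) may be taken over the convex set $\mathcal A=\{\mathbf A\succ0:\det\mathbf A\ge1/4\}$. We have

$$\|\mathbf D(\gamma)\boldsymbol\theta\|=\max_{\boldsymbol\varphi\in\Phi}\operatorname{tr}(\mathbf A\mathbf S(\boldsymbol\varphi,\gamma)).$$

For a bilinear function on two convex sets, one of them compact, the minimax theorem [11] allows us to exchange infimum and supremum. Therefore

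$$\sqrt{Q(\gamma)}=\sup_{\boldsymbol\varphi\in\Phi}\ \inf_{\mathbf A\in\mathcal A}\operatorname{tr}(\mathbf A\mathbf S).$$

Let $s_1,s_2$ be the eigenvalues of $\mathbf S$. A matrix $\mathbf A$ with the same eigenvectors and with eigenvalues $t/2$ and $1/(2t)$, $t>0$, gives the trace $(ts_1+s_2/t)/2$. So the inner infimum is $-\infty$ unless $\mathbf S\succeq0$, and in that case it is at most $\sqrt{\det\mathbf S}$. Equality follows from $\operatorname{tr}(\mathbf A\mathbf S)\ge2\sqrt{\det\mathbf A\det\mathbf S}$.

Thus $Q(\gamma)$ is the maximum of $\det\mathbf S$ over those $\boldsymbol\varphi\in\Phi$ with $\mathbf S\succeq0$. This last restriction can be dropped: $\mathbf 0\in\Phi$, and if $\det\mathbf S>0$, then one of $\pm\boldsymbol\varphi$ gives a positive definite matrix. Continuity follows from the compactness of $\Phi$. □

As in [15], we use the characteristic polynomial

$$r(\gamma,\lambda)=\det(\mathbf M(\gamma)-\lambda\mathbf B).$$

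**Lemma 2** *For arbitrary data, there are numbers $\lambda_1(\gamma),\lambda_2(\gamma)\le0$ such that*

$$r(\gamma,\lambda)=4\,(\lambda-\lambda_1(\gamma))\,(\lambda-\lambda_2(\gamma))\,(Q(\gamma)-\lambda). \tag{5}$$

*In particular, for $\lambda>0$, $r(\gamma,\lambda)$ has the sign of $Q(\gamma)-\lambda$.*

*Proof* Put $\mathbf K=\mathbf D\mathbf B^{-1}\mathbf D^T$. For $\mathbf 1^T\boldsymbol\varphi=0$ we have $\mathbf D^T\boldsymbol\varphi=(S_{11},S_{12},S_{22})^T$, and so $\boldsymbol\varphi^T\mathbf K\boldsymbol\varphi=\det\mathbf S$. Since $\mathbf K\mathbf 1=\mathbf 0$, Lemma 1 shows that $Q(\gamma)$ is the largest eigenvalue of the symmetric matrix $\mathbf K$.

The matrix $\mathbf B^{-1}$ has one positive eigenvalue, so $\mathbf K$ has at most one. The nonzero eigenvalues of $\mathbf K$ and $\mathbf B^{-1}\mathbf M$ agree, with multiplicities. Hence the three eigenvalues of $\mathbf B^{-1}\mathbf M$ are real, and at most one is positive. Since $\det\mathbf B=4$, their product is $\det\mathbf M/4\ge0$, so they are not all negative. The largest one therefore equals $Q(\gamma)$, which gives (5). □

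**Lemma 3** *We can write*

$$r(\gamma,\lambda)=\sum_{j=0}^4r_j(\lambda)\gamma^j,\qquad\deg r_j\le4-j. \tag{6}$$

*The homogeneous part of $r$ of degree four is divisible by $\gamma^2$. Under (D2), the constant $r_4$ is positive.*

*Proof* Let $(e_1,e_2,e_3)=(1,1,0)$. Entry $(i,j)$ of $\mathbf M(\gamma)-\lambda\mathbf B$ has total degree at most $e_i+e_j$ in $(\gamma,\lambda)$. So the determinant has total degree at most four.

Its part of degree four is obtained by keeping only the part of degree $e_i+e_j$ in each entry. After this truncation, entry $(2,2)$ is divisible by $\gamma^2$, and the other entries of the second row and column are divisible by $\gamma$. Hence every term of the determinant is divisible by $\gamma^2$.

Finally, $r_4$ is the Gram determinant of $2\mathbf Z\mathbf x$, $\mathbf Z\mathbf y$ and $\mathbf Z\mathbf y^2$. □

**Lemma 4** *Assume (D2). Then $Q(\gamma)\to\infty$ as $|\gamma|\to\infty$, and the graph of $Q$ consists of finitely many strictly monotone pieces.*

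*Proof* By (D2), for either sign there is a vector $\boldsymbol\varphi$ with

$$\boldsymbol\varphi^T\mathbf 1=\boldsymbol\varphi^T\mathbf y=0,\qquad\boldsymbol\varphi^T\mathbf y^2=1,\qquad\boldsymbol\varphi^T\mathbf x=\pm1.$$

Then $\det\mathbf S(\boldsymbol\varphi,\gamma)=\text{const}\mp2\gamma$, and coercivity follows from (4) applied to $\boldsymbol\varphi/\|\boldsymbol\varphi\|$.

As the largest root of $r(\gamma,\cdot)$, the function $Q$ is semialgebraic. By the monotonicity theorem [3, Chap. 3], finitely many points divide $\mathbb R$ into intervals on which $Q$ is constant or strictly monotone. By Lemmas 2 and 3, $Q$ takes each value at most four times, so there are no constant pieces. □

Under (D2), all local extrema are therefore strict. There are $m\ge1$ local minimizers and $m-1$ local maximizers, and they alternate along the line.

### 2.4 Number of Local Minima

#### 2.4.1 Upper Bound

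A function that takes each value at most four times can still have arbitrarily many local minima, arranged like a staircase. To bound their number, we must also use the dependence of $r$ on $\lambda$.

The quartic (6) has the invariants

$$\begin{aligned}I(\lambda)&=12r_4r_0-3r_3r_1+r_2^2,\\ J(\lambda)&=72r_4r_2r_0+9r_3r_2r_1-27r_4r_1^2-27r_3^2r_0-2r_2^3.\end{aligned} \tag{7}$$

We use two classical facts [1,9]. Both expressions are unchanged by a translation of $\gamma$, and $4I^3-J^2$ is 27 times the discriminant of the quartic.

Each term of $J$ is a product of three coefficients whose indices add up to six. By (6),

$$\deg J\le12-6=6. \tag{8}$$

The next lemma shows that the sign of $J$ distinguishes minima from maxima.

**Lemma 5** *Assume (D2). Let $\gamma_0$ be a local extremum point of $Q$, and let $\lambda_0=Q(\gamma_0)$. Then $\gamma_0$ is a multiple root of $r(\cdot,\lambda_0)$. Unless $\gamma_0$ is the unique global minimizer,*

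$$J(\lambda_0)<0\ \text{ if }\gamma_0\text{ is a minimizer},\qquad J(\lambda_0)>0\ \text{ if }\gamma_0\text{ is a maximizer}.$$

*Proof* By (5), $r(\gamma_0,\lambda_0)=0$. If $\lambda_0>0$, then by Lemma 2 the quartic $r(\cdot,\lambda_0)$ is nonnegative near a minimizer and nonpositive near a maximizer. If $\lambda_0=0$, then $\gamma_0$ is a minimizer, and $r(\cdot,0)=\det\mathbf M\ge0$. In all cases, the root $\gamma_0$ has multiplicity two or four.

Suppose the multiplicity is four. Then $r(\gamma,\lambda_0)=r_4(\gamma-\gamma_0)^4>0$ for $\gamma\ne\gamma_0$. By (5), this implies $Q(\gamma)>\lambda_0$, also when $\lambda_0=0$. So $\gamma_0$ is the unique global minimizer.

Otherwise, translate $\gamma_0$ to the origin. The translated quartic has $r_0=r_1=0$, with $r_2>0$ at a minimizer and $r_2<0$ at a maximizer. Formula (7) gives $J(\lambda_0)=-2r_2^3$. □

**Theorem 1** *Under (D2), the cost function $Q$ has at most four local minimizers, all of them strict. For arbitrary data with $N\ge4$, it has at most four strict local minimizers.*

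*Proof* Assume (D2), and suppose there are $m\ge2$ local minimizers. List their costs as $\alpha_1\le\dots\le\alpha_m$, and list the costs of the local maximizers as $\beta_1\le\dots\le\beta_{m-1}$. Note that $\beta_1>\alpha_1\ge0$.

Let $\lambda>\alpha_1$ differ from all these values. The set $\{Q<\lambda\}$ is nonempty, and by Lemma 2 it equals $\{r(\cdot,\lambda)<0\}$. Since $r(\cdot,\lambda)$ is a quartic with positive leading coefficient, this set consists of one or two bounded open intervals. In each interval, the number of local minimizers of $Q$ exceeds the number of local maximizers by one. Hence

$$1\le\#\{i:\alpha_i<\lambda\}-\#\{i:\beta_i<\lambda\}\le2. \tag{9}$$

If $\beta_i<\alpha_{i+1}$, a value $\lambda$ between them would make the difference in (9) at most zero. If $\alpha_{i+2}<\beta_i$, a value between them would make it at least three. Consequently,

$$\alpha_2\le\beta_1\le\alpha_3\le\beta_2\le\dots\le\alpha_m\le\beta_{m-1}. \tag{10}$$

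None of $\alpha_2,\dots,\alpha_m$ belongs to a unique global minimizer. By Lemma 5, $J$ is alternately negative and positive at the $2m-2$ numbers in (10). These numbers are therefore distinct, and $J$ has at least $2m-3$ roots. Since $J$ is not the zero polynomial, (8) gives $2m-3\le6$, that is, $m\le4$.

For the second statement, we note that strict local minimizers persist under small changes of the data. Given finitely many of them, enclose them in disjoint compact intervals on whose endpoints $Q$ is larger than at the enclosed minimizer. By Lemma 1, these inequalities remain valid for nearby data, so each interval still has a local minimizer in its interior. Data satisfying (D2) are dense. Five strict local minimizers would thus contradict the first statement. □

#### 2.4.2 Sharpness

**Theorem 2** *For every $N\ge4$, there is a nonempty open set of configurations of $N$ distinct points that satisfy (D1) and (D2) and for which $Q$ has exactly four local minimizers.*

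*Proof* Consider the data

$$\mathbf p_1=(-1,1),\quad\mathbf p_2=(0,-2),\quad\mathbf p_3=(1,1),\quad\mathbf p_4=\dots=\mathbf p_N=(1+2\varepsilon,\,1-5\varepsilon), \tag{11}$$

and denote their cost function by $Q_\varepsilon$. Put $n=N-2\ge2$ and $L=12n/(n+1)\ge8$.

*Step 1: The data with $\varepsilon=0$.* Let $\mathbf 1^T\boldsymbol\varphi=0$ and $w=\varphi_3+\dots+\varphi_N$. The Cauchy–Binet formula gives

$$\det\mathbf S=\sum_{i<j}\varphi_i\varphi_j\det[\mathbf v_i,\mathbf v_j]^2=4\varphi_1w+\varphi_2\big[(3\gamma+2)^2\varphi_1+(3\gamma-2)^2w\big].$$

For fixed $\varphi_1,\varphi_2,w$, the norm of $\boldsymbol\varphi$ is smallest when $\varphi_3=\dots=\varphi_N$. If $\varphi_1=w$, then $\varphi_2=-2w$ and $\det\mathbf S\le0$. Otherwise, $(\varphi_1,\varphi_2,w)$ is a multiple of $(1-\psi,\,2\psi,\,-1-\psi)$ for some $\psi\in\mathbb R$. Lemma 1 yields

$$Q_0(\gamma)=\max\left\{0,\ \sup_{\psi\in\mathbb R}\frac{12-4(3\gamma\psi-2)^2-12\psi^2}{(1-\psi)^2+4\psi^2+(1+\psi)^2/n}\right\}. \tag{12}$$

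The numerator is at most 12, and it is positive only if $|3\gamma\psi-2|<\sqrt3$. For large $|\gamma|$ this forces $\psi=O(1/|\gamma|)$. Hence $\limsup_{|\gamma|\to\infty}Q_0(\gamma)\le L$. On the other hand, the choice $\psi=2/(3\gamma)$ gives

$$Q_0(\gamma)\ge L\left(1+\frac{4(n-1)}{3(n+1)\gamma}\right)-O(\gamma^{-2}).$$

So $Q_0$ tends to $L$ in both directions, and $Q_0(\gamma)>L$ for large positive $\gamma$. We can therefore fix $\gamma_0<0$ and $1<\gamma_1<\gamma_2$ such that

$$Q_\varepsilon(\gamma_0)>7,\qquad Q_\varepsilon(\gamma_1)>Q_\varepsilon(\gamma_2) \tag{13}$$

holds for $\varepsilon=0$. By continuity, (13) also holds for all small $\varepsilon>0$.

*Step 2: A low cost far to the left.* Put $\gamma_\varepsilon=-1/(5\varepsilon)$ and

$$f=x^2-\gamma_\varepsilon x(y+2)+\gamma_\varepsilon^2(y+2)(y-1). \tag{14}$$

This ellipse has center $(\gamma_\varepsilon,0)$ and $4ac-b^2=3\gamma_\varepsilon^2$. Its residuals at $\mathbf p_1,\dots,\mathbf p_4$ are

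$$1+3\gamma_\varepsilon,\qquad0,\qquad1-3\gamma_\varepsilon,\qquad\tfrac{11}5+2\varepsilon+4\varepsilon^2.$$

Thus $E(f)=6+O(\varepsilon^2)$. For small $\varepsilon>0$ we obtain

$$\gamma_\varepsilon<\gamma_0,\qquad Q_\varepsilon(\gamma_\varepsilon)<7. \tag{15}$$

*Step 3: Two exact fits.* For $|\gamma|<1/3$, the polynomial

$$f_\gamma=(x-\gamma+\gamma y)^2+\left(\tfrac13-3\gamma^2\right)(y^2-1)-1$$

defines an ellipse with center $(\gamma,0)$ through $\mathbf p_1,\mathbf p_2,\mathbf p_3$. Moreover,

$$\frac{f_\gamma(\mathbf p_4)}{\varepsilon}=30\gamma^2-10\gamma+\tfrac23+\varepsilon\left(\tfrac{37}3-20\gamma-50\gamma^2\right).$$

At $\gamma=0,\frac16,\frac14$, the right side equals

$$\tfrac23+\tfrac{37}3\varepsilon,\qquad-\tfrac16+\tfrac{137}{18}\varepsilon,\qquad\tfrac1{24}+\tfrac{101}{24}\varepsilon.$$

For $0<\varepsilon\le1/100$, the signs are $+,-,+$. Hence $Q_\varepsilon$ has a zero in $(0,\frac16)$ and a zero in $(\frac16,\frac14)$. Both are global minimizers.

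*Step 4: The data conditions.* Let $0<\varepsilon\le1/100$. The distinct points $\mathbf p_1,\dots,\mathbf p_4$ lie on an ellipse, so no three of them are collinear. Two parallel lines covering them would have to contain two points each. The three possible pairings have the directions

$$(2,0),\ (1+2\varepsilon,3-5\varepsilon);\qquad(1,-3),\ (2,-5);\qquad(1,3),\ (2+2\varepsilon,-5\varepsilon).$$

No pair is parallel, which proves (D1).

In a linear relation between $\mathbf 1,\mathbf x,\mathbf y,\mathbf y^2$, comparing $\mathbf p_1$ with $\mathbf p_3$ shows that the coefficient of $\mathbf x$ is zero. The other coefficients vanish because $y_i$ takes three distinct values. This proves (D2).

*Step 5: Counting.* Fix a sufficiently small $\varepsilon>0$. By Lemma 4, $Q_\varepsilon$ is coercive. By (13) and (15), it has a local minimizer in $(-\infty,\gamma_0)$ and another in $(\gamma_1,\infty)$. Together with the two zeros from Step 3, these are four strict local minimizers.

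As in the proof of Theorem 1, four local minimizers persist on an open neighborhood of the data (11), and so do (D1) and (D2). Theorem 1 excludes a fifth. Removing the configurations with repeated points leaves a nonempty open set. □

### 2.5 From Local to Global Minimum

Under (D2), Theorem 1 shows that a method which moves from one local minimizer to a strictly better one needs at most three such moves. We now show that the global minimum can be characterized without visiting local minima at all.

Write a general conic as $ax^2+bxy+cy^2+dx+ey+\text{const}$, and put $\mathbf z=(a,b,c,d,e)^T$. Define symmetric $5\times5$ matrices by

$$\mathbf z^T\hat{\mathbf M}\mathbf z=\big\|\mathbf Z[\mathbf x^2,\mathbf{xy},\mathbf y^2,\mathbf x,\mathbf y]\,\mathbf z\big\|^2,\qquad\mathbf z^T\hat{\mathbf B}\mathbf z=4ac-b^2,\qquad\mathbf z^T\hat{\mathbf C}\mathbf z=bd-2ae.$$

If $4ac-b^2=1$, the center of the conic is $(be-2cd,\ bd-2ae)$. The line constraint is therefore a single homogeneous quadratic equation, and

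$$Q^*:=\inf_\gamma Q(\gamma)=\inf\{\mathbf z^T\hat{\mathbf M}\mathbf z:\ \mathbf z^T\hat{\mathbf B}\mathbf z=1,\ \mathbf z^T\hat{\mathbf C}\mathbf z=0\}. \tag{16}$$

The vectors $\pm\mathbf z$ describe the same ellipse. We need the following known form of Finsler's lemma [8]; see also [14].

**Lemma 6** *Let $\mathbf U$ and $\mathbf C$ be real symmetric matrices, with $\mathbf C$ indefinite. If $\mathbf z^T\mathbf U\mathbf z\ge0$ whenever $\mathbf z^T\mathbf C\mathbf z=0$, then $\mathbf U-\mu\mathbf C\succeq0$ for some $\mu\in\mathbb R$.*

**Theorem 3** *Let $\mathbf H(\lambda,\mu)=\hat{\mathbf M}-\lambda\hat{\mathbf B}-\mu\hat{\mathbf C}$.*

*(a) For arbitrary data,*

$$Q^*=\max\{\lambda:\ \mathbf H(\lambda,\mu)\succeq0\text{ for some }\mu\in\mathbb R\}. \tag{17}$$

*If $\mathbf H(Q^*,\mu^*)\succeq0$, then the minimizers of (16) are exactly the feasible vectors in the null space of this matrix.*

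*(b) Suppose that no nonzero polynomial of degree at most two vanishes at all data points. Then*

$$h(\nu)=\lambda_{\max}(\hat{\mathbf B}+\nu\hat{\mathbf C},\ \hat{\mathbf M})$$

*is convex and coercive on $\mathbb R$, and $\min h=1/Q^*$. Problem (16) has a minimizer. For any minimizer $\nu^*$ of $h$, the minimizers of (16) are exactly the feasible vectors in the eigenspace belonging to $h(\nu^*)$. If this eigenvalue is simple, its eigenvector gives the unique optimal ellipse.*

*Proof* (a) For feasible $\mathbf z$,

$$\mathbf z^T\mathbf H(\lambda,\mu)\mathbf z=\mathbf z^T\hat{\mathbf M}\mathbf z-\lambda. \tag{18}$$

So $\mathbf H(\lambda,\mu)\succeq0$ implies $\lambda\le Q^*$.

Conversely, let $\mathbf z^T\hat{\mathbf C}\mathbf z=0$. We claim that $\mathbf z^T(\hat{\mathbf M}-Q^*\hat{\mathbf B})\mathbf z\ge0$. If $\mathbf z^T\hat{\mathbf B}\mathbf z>0$, this follows from (16) by scaling. Otherwise, it follows from $\hat{\mathbf M}\succeq0$ and $Q^*\ge0$. Since $\hat{\mathbf C}$ is indefinite, Lemma 6 gives $\mu^*$ with $\mathbf H(Q^*,\mu^*)\succeq0$. This proves (17), and the description of the minimizers follows from (18).

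(b) The assumption means that $\hat{\mathbf M}\succ0$. The feasible set of (16) is closed and does not contain $\mathbf 0$, so the infimum is attained and $Q^*>0$. The formula

$$h(\nu)=\max_{\mathbf z^T\hat{\mathbf M}\mathbf z=1}\big(\mathbf z^T\hat{\mathbf B}\mathbf z+\nu\,\mathbf z^T\hat{\mathbf C}\mathbf z\big) \tag{19}$$

shows that $h$ is convex. It is coercive because slopes of both signs occur.

For $\lambda>0$, the condition $\mathbf H(\lambda,\lambda\nu)\succeq0$ is equivalent to $h(\nu)\le1/\lambda$. Hence (17) gives $\min h=1/Q^*$. Finally, the eigenspace belonging to $h(\nu^*)$ is the null space of $\mathbf H(Q^*,Q^*\nu^*)\succeq0$, so part (a) applies. □

## 3 Numerical Algorithm

The matrices above are formed in $O(N)$ arithmetic operations by subtracting column means. All further steps work on objects of fixed size. We describe them in exact arithmetic and make no claims about rounding errors or running times.

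### 3.1 Convex Search

Under the assumption of Theorem 3(b), put $\omega=\lambda_{\max}(\hat{\mathbf B},\hat{\mathbf M})-\lambda_{\min}(\hat{\mathbf B},\hat{\mathbf M})$. Formula (19) and $h(\nu^*)\le h(0)$ give

$$\frac{\omega}{\lambda_{\min}(\hat{\mathbf C},\hat{\mathbf M})}\le\nu^*\le\frac{\omega}{\lambda_{\max}(\hat{\mathbf C},\hat{\mathbf M})}.$$

No initial value is therefore needed. At the midpoint $\nu$ of the current interval, compute an eigenvector $\mathbf z$ belonging to $h(\nu)$. By (19), the quotient $\mathbf z^T\hat{\mathbf C}\mathbf z/\mathbf z^T\hat{\mathbf M}\mathbf z$ is a subgradient of $h$. Keep the left half if it is positive, keep the right half if it is negative, and stop if it is zero. Each $5\times5$ eigenvalue problem thus halves an interval that contains a global minimizer of $h$.

At $\nu^*$, choose a nonzero vector in the eigenspace with $\mathbf z^T\hat{\mathbf C}\mathbf z=0$. Such a vector exists by Theorem 3, and it is found by diagonalizing this quadratic form on the eigenspace. It satisfies $\mathbf z^T\hat{\mathbf B}\mathbf z=h(\nu^*)\,\mathbf z^T\hat{\mathbf M}\mathbf z>0$, so it can be scaled to a solution of (16).

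For data on a conic, the semidefinite program (17) or, under (D2), the method of the next section can be used.

### 3.2 Line Segment Case

If the center is restricted to a segment, a non-global local minimizer of $Q$ can be the solution. The next theorem locates all of them.

**Theorem 4** *Assume (D2). Then $\Delta=4I^3-J^2$ is a nonzero polynomial in $\lambda$ of degree at most eleven. If $\gamma$ is a local minimizer of $Q$, then $\lambda=Q(\gamma)$ is a root of $\Delta$, and $\gamma$ is a multiple root of $r(\cdot,\lambda)$.*

*Proof* The last statement follows from Lemma 5.

By (6) and (7), $\deg I\le4$ and $\deg J\le6$. The coefficient of $\lambda^{12}$ in $\Delta$ is obtained by replacing each $r_j$ with its coefficient of $\lambda^{4-j}$. By Lemma 3, the resulting quartic is divisible by $\gamma^2$, so its discriminant vanishes. Hence $\deg\Delta\le11$.

It remains to show that $\Delta\neq0$. Where $Q>0$, the value $Q(\gamma)$ is a simple root of $r(\gamma,\cdot)$ by (5). There $Q$ is analytic, and along its graph

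$$\partial_\gamma r=-Q'\,\partial_\lambda r,\qquad\partial_\lambda r\ne0.$$

The zero set of $Q'$ in $\{Q>0\}$ is semialgebraic and contains no interval, so it is finite. By Lemma 4, every sufficiently large $\lambda$ is therefore taken by $Q$ exactly twice, both times with $Q'\ne0$. For such $\lambda$, the quartic $r(\cdot,\lambda)$ has exactly two real roots, both simple. Its other two roots are nonreal conjugates. All four roots are distinct, so $\Delta(\lambda)\ne0$. □

For data satisfying (D1) and (D2), the fit on a compact segment now proceeds as follows. Compute the nonnegative roots $\lambda$ of $\Delta$ and the real multiple roots of each quartic $r(\cdot,\lambda)$. Evaluate $Q$ at those candidates that lie in the segment and at the two endpoints, and take the smallest value. For the whole line, the endpoints are omitted.

## 4 Results and Discussion

We verify the construction (11) for $N=4$ and $\varepsilon=10^{-4}$ without any limiting argument. The given line is the $x$-axis, and the points are

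$$(-1,\,1),\qquad(0,\,-2),\qquad(1,\,1),\qquad(1.0002,\ 0.9995). \tag{20}$$

By Steps 3 and 4 of the proof of Theorem 2, these data satisfy (D1) and (D2), and $Q$ has two zeros in $(0,\frac14)$.

Lower bounds follow from $Q(\gamma)\ge\det\mathbf S(\boldsymbol\varphi,\gamma)/\|\boldsymbol\varphi\|^2$ for $\mathbf 1^T\boldsymbol\varphi=0$. The matrix entries in Table 1 are exact.

**Table 1** Lower bounds for the data (20)

| $\gamma$ | $\boldsymbol\varphi^T$ | $S_{11}$ | $S_{12}$ | $S_{22}$ | Lower bound for $Q(\gamma)$ |
|---|---|---|---|---|---|
| $-10$ | $(16,-2,-7,-7)$ | $-598.03080028$ | $30.0371007$ | $-5.99300175$ | $2681/358>7.48$ |
| $10$ | $(7,1,-4,-4)$ | $299.01439984$ | $14.9812004$ | $3.003999$ | $673.8/82>8.21$ |

Upper bounds follow by evaluating (2) for the two ellipses in Table 2.

**Table 2** Upper bounds for the data (20)

| $\gamma$ | Ellipse | $4ac-b^2$ | Residuals | Upper bound for $Q(\gamma)$ |
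|---|---|---|---|---|
| $-2000$ | (14) | $12\cdot10^6$ | $-5999,\ 0,\ 6001,\ 2.20020004$ | $6.01$ |
| $36$ | $(x-36-18y)^2+960(y^2-4)$ | $3840$ | $145,\ 0,\ -71,\ -72.93487536$ | $8.18$ |

Thus $Q(-2000)<Q(-10)$ and $Q(36)<Q(10)$. Since $Q$ is coercive, it has a local minimizer in each of the intervals

$$(-\infty,-10),\qquad(0,\tfrac16),\qquad(\tfrac16,\tfrac14),\qquad(10,\infty).$$

By Theorem 1 there are no others. The points (20) are therefore a counterexample to [15, Theorem 3].

The proof in [15] scales the data by a factor $s\to0$. Three local minimizers would then merge, and the authors conclude that a quartic would have a sixfold root. However, the characteristic polynomial of the scaled data is $s^{12}r(\gamma/s,\lambda/s^4)$, whose leading coefficient in $\gamma$ is $s^8r_4$. At $\lambda=0$ the limit is the zero polynomial, so no contradiction arises. The implementation in [15] repeats the tunneling step in a loop and does not rely on the bound of two.

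## 5 Conclusion

For every $N\ge4$, the largest possible number of strict local minima in algebraic ellipse fitting with center on a line is four. The upper bound comes from a polynomial of degree at most six whose sign separates the minimum values from the maximum values. The optimal cost is always the value of a semidefinite program in two variables, and for data not on a conic the optimal ellipse follows from a one-dimensional convex search. Under the rank condition (D2), a polynomial of degree at most eleven locates all local minima. The corresponding questions for geometric distances and for ellipsoids are not treated here.
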